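# The exact power needed to pass efficient tests of forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster announces a distribution for each day's weather, and after $n$ days a test accepts or rejects it. Chang and Lyuu gave a polynomial-time test that passes the truth and, on one fixed outcome sequence, eventually rejects every mixture of deterministic Turing machines. We determine how far such a result can go. For each fixed $0<\epsilon<1$ we construct a polynomial-time test that rejects the truth with probability at most $\epsilon$ at each duration. On one fixed sequence it almost surely rejects, at all large durations, every randomized machine that halts with probability one on all inputs, even if the machine has an oracle for the halting problem. With a second sequence, it defeats every oracle that is not of PA degree relative to the halting problem. No computable test with this error bound defeats any other oracle. If rejections cannot be withdrawn, the threshold drops to the ordinary PA degrees, and if the error must tend to zero, a randomized machine needs no oracle to escape. We also treat arbitrary forecasters who do not know the duration. For rational $\epsilon$ we give a polynomial-time test with error $\epsilon$ under which a forecaster's worst-case acceptance probabilities, summed over all durations, are at most $1/(4\epsilon)+12$. This is optimal up to the additive constant.

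## 1 Introduction

Suppose that a weather forecaster is judged on a record of announced probabilities and observed weather. A reasonable test should seldom reject a forecaster who reports nature's true probabilities. Calibration is such a test [5], but Foster and Vohra [10] show that a randomizing forecaster can be calibrated while knowing nothing about nature. Sandroni [15] shows that every test of fixed duration that passes the truth has the same weakness. Vovk and Shafer [17], Olszewski and Sandroni [14] and Shmaya [16] obtain versions for infinite sequences.

These theorems put no limit on the forecaster's computations. Fortnow and Vohra [9] construct efficient tests that force an ignorant forecaster to solve hard problems, and Chung, Lui and Pass [4] give a cryptographic treatment. Chang and Lyuu [3] remove the time bound. Their polynomial-time test rejects, on one fixed sequence and at all large durations, every forecaster who draws a deterministic Turing machine at random and then keeps it. They also show that a forecaster who does not know the duration can be held to an acceptance probability of about $1/2$ at infinitely many durations.

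For randomized machines, V'yugin [18] constructs sequences on which each machine is miscalibrated along a checking rule that depends on the machine. The closest result to ours is by Hu and Shmaya [12]. They construct a computable test that no computable randomized strategy can manipulate. They also show that, in their model, an oracle for the halting problem suffices to manipulate every computable test.

We present two results. The first identifies the oracles that a randomized machine needs in the model of [3], where a verdict is issued at every duration. We give a polynomial-time test, with error at most a prescribed $\epsilon>0$ at each duration, against which the halting problem is not enough. The oracle must have PA degree relative to the halting problem. Conversely, such an oracle lets a forecaster pass any computable test with this error, on every sequence, with probability close to $1-\epsilon$ at infinitely many durations. There is no conflict with [12], where the error bound applies to a single overall verdict.

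Our test has a small constant error, whereas the error of the test in [3] tends to zero. We prove that this change is unavoidable for randomized machines. We also find the exact threshold for tests that never withdraw a rejection.

Our second result concerns arbitrary forecasters, computable or not. We replace "about $1/2$ at infinitely many durations" by acceptance probabilities that are summable over all durations. We also determine the best trade-off that a forecaster can guarantee among different durations, up to a term exponentially small in the duration.

Several ingredients are borrowed. The two-case argument in Lemma 3 adapts the proof of Greenberg, Miller and Nies [11, Proposition 2.8] that majorizing a certain computably enumerable martingale requires a PA degree. We make that argument work from good performance on a single sequence. PA degrees also arise in the related theory of neutral measures [6]. Our forecasters use the one-period minimax argument of [17] and the connection between cluster points and the jump of weak König's lemma [2].

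Section 2 contains the definitions, Sections 3 and 4 prove the two results, and Section 5 concludes.

## 2 Definitions

The outcomes form the set $S\equiv\{1,\dots,K\}$, where $K\ge2$. We write $S^*$ and $S^\infty$ for the finite and infinite outcome sequences, $\lambda$ for the empty sequence, and $s|n$ for the first $n$ terms of $s$. A *forecast* is an element $f$ of the set $\Delta S$ of distributions on $S$, and $f(a)$ is the probability it gives to $a$.

A *data generating process* is specified by a map $g:S^*\to\Delta S$. It gives $x\in S^n$ the probability
$$\mathcal P(x)=\prod_{i=1}^n g(x|i-1)(x_i),$$
and its *correct forecasts* along $x$ are $g(x|0),\dots,g(x|n-1)$. A *forecaster* is a random map $F:S^*\to\Delta S$, and it announces $F(s|i-1)$ in period $i$. This includes forecasters who randomize as they go and remember their earlier forecasts, since all random choices can be made in advance.

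A *test* is a deterministic Borel function $T:\bigcup_n S^n\times(\Delta S)^n\to\{0,1\}$, where $1$ means rejection. Its *error at duration $n$* is the supremum, over all processes, of the probability that it rejects the first $n$ outcomes together with their correct forecasts. It is *irrevocable* if it rejects every extension of a rejected input. It is *computable*, or *polynomial-time*, if its restriction to rational forecasts is. For a fixed sequence $s$, let $R_n(F,s)$ be the probability that $T$ rejects $s|n$ together with the forecasts of $F$.

Let $X\subseteq\mathbb N$. An *$X$-forecaster* is a Turing machine with oracle $X$ and an infinite tape of fair random bits that, on every input $x\in S^*$, halts with probability one and outputs a rational forecast. The same random tape is used for all inputs, so the machine can recompute its earlier forecasts. There is no time bound. The $\emptyset$-forecasters are the ordinary randomized machines.

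We write $\le_T$ for Turing reducibility and $X\oplus Y$ for the join of two oracles. Let $\varphi^Y_1,\varphi^Y_2,\dots$ be a standard enumeration of the deterministic machines with oracle $Y$, in which every computation takes at least one step. Put $Y'\equiv\{e:\varphi^Y_e(e)\text{ halts}\}$, so that $\emptyset'$ is the halting problem. A sequence $u\in\{1,2\}^\infty$ is *$Y$-diagonal* if $u_e\ne\varphi_e^Y(e)$ whenever the latter is defined. We say that $X$ has *PA degree relative to $Y$*, written $X\gg Y$, if $X$ computes a $Y$-diagonal sequence. We use these standard facts [8, 13].

- **(F1)** If $X\gg Y$, then $X$ computes an infinite path through each infinite $Y$-computable binary tree. In particular $Y\le_T X$.
- **(F2)** $Y'\gg Y$, but $Y\not\gg Y$.
- **(F3)** Some $X\gg Y$ does not compute $Y'$.

## 3 Forecasters with coins and oracles

We begin with the theorem to be improved.

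**Theorem 1.** ([3, Theorem 5]) *There are a polynomial-time test, whose error tends to zero with the duration, and a sequence $s^*\in S^\infty$ with the following property. If $F$ draws one total deterministic Turing machine from an arbitrary distribution and uses it in all periods, then $R_n(F,s^*)\to1$.*

The test behind Theorem 1 marks a period when the outcome is the least likely one under the forecast. It rejects when one of $\log n$ fixed sets of more than $\sqrt n$ periods is entirely marked. Fresh coins make this test easy to pass. A forecaster who gives the strictly smallest probability to a new uniformly random outcome in each period is rejected with probability at most $K^{-\sqrt n}\log n$, on every sequence and for all large $n$. We therefore need a different test.

Call period $i$ a *miss* if $f_i(s_i)\le1/2$. Our first lemma is a form of the classical majority argument for probabilistic machines [7].

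**Lemma 2.** *Let $F$ be an $X$-forecaster and $z\in S^\infty$. If with positive probability $F$ has only finitely many misses on $z$, then $z\le_T X$.*

*Proof.* For some $m$, the event $A$ that $F$ halts on all prefixes of $z$ and has no miss after period $m$ has positive probability. By the Lebesgue density theorem, some finite prefix $\sigma$ of the random tape satisfies $\Pr[A\mid\sigma]>1/2$. We build $\sigma$ and $z|m$ into an algorithm.

Suppose $z|j$ is known, where $j\ge m$. For $a\in S$, let $E_a$ be the event $F(z|j)(a)>1/2$. These events are disjoint, and $A\subseteq E_{z_{j+1}}$. Hence $z_{j+1}$ is the only $a$ with $\Pr[E_a\mid\sigma]>1/2$. With oracle $X$ we can approximate these probabilities from below by enumerating halting computations, and so find $z_{j+1}$. $\square$

We first give the test an oracle $Y$ of its own. It will be removed afterwards.

**Lemma 3.** *Let $0<\epsilon<1$. For every $Y\subseteq\mathbb N$ there are an irrevocable test $T^Y$ and sequences $s^Y,\chi^Y\in S^\infty$ with the following properties.*

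1. *The error of $T^Y$ is at most $\epsilon$ at every duration.*
2. *If some $X$-forecaster has positive probability of never being rejected on $s^Y$, then $X\oplus Y\gg Y$.*
3. *If some $X$-forecaster has positive probability of never being rejected on $\chi^Y$, then $Y\le_T X$.*

*Moreover, one polynomial-time oracle machine computes $T^Y$ from $Y$, for all $Y$.*

*Proof.* We first describe the sequences and the test. Call a word $w\in\{1,2\}^t$ *plausible* if there is no $e\le t$ such that $\varphi_e^Y(e)$ halts within $t$ steps with output $w_e$. Prefixes of plausible words are plausible. An infinite sequence whose prefixes are all plausible is $Y$-diagonal. Define $d(t)\in\{1,2\}^t$ by letting its $e$th symbol be $2$ if $\varphi_e^Y(e)$ outputs $1$ within $t$ steps, and $1$ otherwise. Then $d(t)$ is plausible.

Encode a word $w$ of length $t$ as the *block*
$$\langle w\rangle\equiv 1\,w_1\,1\,w_2\cdots1\,w_t\,2 .$$
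A concatenation of blocks can be parsed uniquely from left to right. For $k\ge1$, a *$k$-certificate* is a string $\langle w^1\rangle\cdots\langle w^k\rangle$ such that, for each $e\le k$, one of the following holds:

- $w^e=\lambda$;
- $\varphi_e^Y(e)$ halts in exactly $t$ steps, where $t=|w^e|$, and $w^e=d(t)$.

There are at most $2^k$ $k$-certificates. Let $s^Y$ be the infinite concatenation of blocks that takes the second alternative whenever $e\in Y'$. Let $\chi^Y$ have $e$th term $2$ if $e\in Y$, and $1$ otherwise.

Fix an integer $c$ with $2^{1-c}\le\epsilon$. The test $T^Y$ rejects $(s,f)$ exactly when some prefix $x$ of $s$ falls under one of two cases.

**case 1.** For some $k$, $x$ is a $k$-certificate and contains at least $2k+c$ misses.

**case 2.** $x$ is a prefix of $\chi^Y$ and contains at least $c$ misses.

The test is irrevocable. At duration $n$ it parses $s$, counts misses, reads $n$ bits of $Y$, and simulates at most $n$ oracle machines for at most $n$ steps each. This takes polynomial time.

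For item 1, fix a process $\mathcal P$. The correct forecasts along a string $x$ are determined by $x$, and if they have $m$ misses then $\mathcal P(x)\le2^{-m}$. So case 1 ever occurs with probability at most
$$\sum_{k\ge1}2^k\,2^{-2k-c}=2^{-c}.$$
Case 2 requires the outcomes to begin with the shortest prefix of $\chi^Y$ that has $c$ misses, if there is one. This has probability at most $2^{-c}$, and item 1 follows.

Item 3 follows from Lemma 2, because a forecaster who is never rejected on $\chi^Y$ has fewer than $c$ misses there.

We turn to item 2. Let the $X$-forecaster $F$ avoid rejection forever on $s^Y$ with probability greater than a rational $\beta>0$. Put
$$q_k(x)\equiv\Pr[F\text{ has fewer than }2k+c\text{ misses on }x].$$
This quantity does not increase when $x$ is extended. Since $F$ halts with probability one, $X$ can compute $q_k(x)$ to any precision, uniformly in $k$ and $x$. If $x^k$ denotes the first $k$ blocks of $s^Y$, then
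$$q_k(x^k)>\beta\quad\text{for all }k.\tag{1}$$

Let $U_k$ be the set of prefixes of strings $\langle w^1\rangle\cdots\langle w^k\rangle$ in which all $w^i$ are plausible. Then $x^k\in U_k$. A member of $U_k$ can be completed to such a string with at most $k+1$ further symbols, by cutting the current block short and leaving the later blocks empty. Hence $U_k$ is decidable from $Y$, uniformly in $k$. Consider the trees
$$C_k\equiv\{x\in U_k:q_k(x)\ge\beta\}.$$

Suppose first that some $C_k$ is infinite. By König's lemma it has an infinite path $z$. With probability at least $\beta$, $F$ has fewer than $2k+c$ misses on all of $z$, so $z\le_T X$ by Lemma 2. The sequence $z$ consists of fewer than $k$ complete blocks followed by an unending block $1\,u_1\,1\,u_2\cdots$. Every prefix of $u$ is plausible. Thus $u$ is $Y$-diagonal and $X\gg Y$.

Suppose instead that every $C_k$ is finite. Then for each $k$ there is a length $n$ such that $q_k(x)<\beta$ for all $x\in U_k$ of length $n$. Strict inequalities can be confirmed by approximation, so $X\oplus Y$ can find such a length $n(k)$ by a dovetailed search. By (1), every prefix of $x^k$ lies in $C_k$, and so $|x^k|<n(k)$. If $\varphi_k^Y(k)$ halts, its running time is less than the length of the $k$th block of $s^Y$. Therefore $k\in Y'$ if and only if $\varphi_k^Y(k)$ halts within $n(k)$ steps. This gives $Y'\le_T X\oplus Y$, and $X\oplus Y\gg Y$ by (F2). $\square$

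Item 1 holds whatever the oracle is. A test may therefore use a wrong guess for the halting problem and revise the guess as the duration grows. A similar exchange of an oracle for a limit appears in algorithmic information theory [1].

**Theorem 4.** *Let $0<\epsilon<1$. There are a polynomial-time test $T$, using no oracle, and sequences $s^*,s^{**}\in S^\infty$ with the following properties.*

1. *The error of $T$ is at most $\epsilon$ at every duration.*
2. *Suppose $X\oplus\emptyset'\not\gg\emptyset'$, as is the case for $X=\emptyset$ and $X=\emptyset'$. Then every $X$-forecaster is, with probability one, rejected on $s^*$ at all sufficiently large durations.*
3. *If $X$ does not compute $\emptyset'$, the same conclusion holds on $s^{**}$.*

*Every $X\not\gg\emptyset'$ is covered by item 2 or item 3.*

*Proof.* Let $Y_n$ be the set of $e\le n$ such that $\varphi_e^\emptyset(e)$ halts within $n$ steps. At duration $n$, the test $T$ computes $Y_n$ and runs $T^{Y_n}$. This takes polynomial time. Item 1 at duration $n$ is item 1 of Lemma 3 for the fixed set $Y_n$.

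Put $s^*\equiv s^{\emptyset'}$ and $s^{**}\equiv\chi^{\emptyset'}$. Under the hypothesis of item 2 or 3, Lemma 3 shows that, with probability one, $T^{\emptyset'}$ rejects the forecaster on the corresponding sequence at some finite duration $m$. The rejecting computation asks finitely many oracle questions. For all large $n$, the set $Y_n$ answers them as $\emptyset'$ does. For such $n\ge m$, the test $T^{Y_n}$ rejects at duration $m$. Being irrevocable, it also rejects at duration $n$. This proves items 2 and 3.

Finally, if $X\not\gg\emptyset'$ and $X$ computes $\emptyset'$, then $X\oplus\emptyset'\equiv_T X$, so item 2 applies. $\square$

There are countably many machines, so Theorem 4 also covers a forecaster who draws an $X$-forecaster from an arbitrary, possibly uncomputable, distribution. In particular it covers all the forecasters of Theorem 1. The two sequences depend neither on the machine nor on its oracle.

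We now prepare to show that Theorem 4 cannot be extended to any further oracle. Fix a rational $0<\eta<1$, and put $\eta_t\equiv\eta2^{-t}$ and $N_t\equiv\lceil K/\eta_t\rceil$. Let $G_t$ be the finite set of forecasts obtained by normalizing the vectors in $\{1,\dots,N_t+1\}^K$. They are rational and strictly positive. For any $q\in\Delta S$, normalizing $(\lfloor N_tq(a)\rfloor+1)_{a\in S}$ gives an $f\in G_t$ with
$$q(a)\le(1+\eta_t)f(a)\quad\text{for all }a\in S.\tag{2}$$

Let $H_t$ be the finite set of *histories* $(f_1,s_1,\dots,f_t,s_t)$ with $f_i\in G_i$ and $s_i\in S$, and let $H\equiv\bigcup_tH_t$. We write $T(h)$ for the verdict on a history $h$. A *supermartingale* is a function $W:H\to[0,\infty)$ such that
$$\sum_a f(a)W(h,f,a)\le W(h)\quad\text{for all }t\ge1,\ h\in H_{t-1},\ f\in G_t.$$
By nonnegativity, such a function satisfies
$$W(f_1,s_1,\dots,f_t,s_t)\le W(\lambda)\Big/\prod_{i=1}^tf_i(s_i).\tag{3}$$

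The next lemma is the minimax step of [17], in the form we need.

**Lemma 5.** *For every supermartingale $W$ and $h\in H_{t-1}$, there is a rational distribution $\pi$ on $G_t$ with*
$$\sum_f\pi(f)W(h,f,a)<(1+\eta_t)W(h)+\eta_t\quad\text{for all }a\in S.$$

*Proof.* Consider the finite zero-sum game in which one player chooses $f\in G_t$, the other chooses $a\in S$, and the first pays $W(h,f,a)$. Against a mixed strategy $q$, the forecast in (2) pays at most $(1+\eta_t)W(h)$ in expectation. By the minimax theorem, some distribution on $G_t$ guarantees this bound against every $a$. A sufficiently close rational distribution satisfies the strict inequalities. $\square$

A forecaster *defends* $W$ in period $t$ if it draws its forecast from such a $\pi$. If $X$ computes the values of $W$ to any precision, then $X$ finds $\pi$ by a deterministic search. Fix an outcome sequence and let $h_t$ be the random history after $t$ periods. Defending $W$ in period $t$ gives
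$$\mathbb E\,W(h_t)\le(1+\eta_t)\,\mathbb E\,W(h_{t-1})+\eta_t.\tag{4}$$

A test $T$ determines supermartingales $V_n:H\to[0,1]$ as follows. For $h\in H_t$ with $t\ge n$, let $V_n(h)$ be the verdict on the first $n$ periods of $h$. For $t<n$, define by backward induction
$$V_n(h)\equiv\max_{f\in G_{t+1}}\sum_af(a)V_n(h,f,a).$$
The maximizing forecasts define a process whose correct forecasts are rejected at duration $n$ with probability $V_n(\lambda)$. Hence $V_n(\lambda)$ is at most the error of $T$ at duration $n$. If $T$ is computable, then $V_n(h)$ is a rational number computable from $n$ and $h$.

**Theorem 6.** *Let $T$ be a computable test, $0<\epsilon<1$ and $\delta>0$.*

1. *Suppose the error of $T$ is at most $\epsilon$ at every duration, and $X\gg\emptyset'$. Then there is an $X$-forecaster $F$ such that, for every $s\in S^\infty$, $R_n(F,s)\le\epsilon+\delta$ for infinitely many $n$.*
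2. *Suppose the error of $T$ tends to zero. Then there is an $\emptyset$-forecaster $F$ such that, for every $s\in S^\infty$, $R_n(F,s)\le\delta$ for infinitely many $n$.*
3. *Suppose $T$ is irrevocable with error at most $\epsilon$ at every duration, and $X\gg\emptyset$. Then there is an $X$-forecaster $F$ with $R_n(F,s)\le\epsilon+\delta$ for all $s$ and $n$.*

*Proof.* After increasing $\epsilon$ slightly and decreasing $\delta$, we may assume that both are rational and $\delta<1$. Take $\eta\equiv\delta/9$. Using a computable listing of $H\times\{1,2,\dots\}$, we regard an infinite binary sequence $v$ as a *code* for the function $h\mapsto\sum_jv(h,j)2^{-j}$. Each $V_n$ has a code $v_n$ that is computable uniformly in $n$.

We begin with item 1. The set
$$\{\sigma:\sigma\text{ is a prefix of }v_n\text{ for some }n\ge|\sigma|\}$$
is an infinite binary tree. It is computably enumerable, hence $\emptyset'$-computable. By (F1), $X$ computes a path through it. This path is a cluster point of $(v_n)$, so the function $V$ that it codes is the pointwise limit of a subsequence of $(V_n)$. Thus $V$ is an $X$-computable supermartingale with values in $[0,1]$ and $V(\lambda)\le\epsilon$.

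Put $n_0\equiv0$. Given $n_{i-1}$, use $X$ to search for an $n_i>n_{i-1}$ such that
$$V_{n_i}(h)<V(h)+\eta\quad\text{for all }h\in H_{n_{i-1}}.\tag{5}$$
The search ends because $H_{n_{i-1}}$ is finite and $V$ is a subsequential limit.

*Phase $i$* consists of the periods $n_{i-1}+1,\dots,n_i$. In this phase $F$ defends
$$W_i\equiv V+\gamma_iV_{n_i},$$
with weights defined as follows. Let $\gamma_1\equiv\eta$ and $r_i\equiv R_{n_i}(F,s)$. Call phase $i$ *successful* if $r_i\le\epsilon+\delta$. Put $\gamma_{i+1}\equiv\gamma_i/2$ after a successful phase, and $\gamma_{i+1}\equiv\gamma_i$ otherwise.

The number $r_i$ is a finite sum of products of rational probabilities used in the first $i$ phases. So $F$ can compute it exactly from $X$ and $s|n_i$, and $F$ is an $X$-forecaster. The weights depend on the outcomes but not on the coin tosses.

Fix $s$. Put $u_i\equiv\mathbb E\,V(h_{n_i})$ and $b_i\equiv3\sum_{n_{i-1}<t\le n_i}\eta_t$, so that $\sum_ib_i=3\eta$. Since $W_i\le2$, inequality (4) shows that the expectation of $W_i$ grows by at most $b_i$ during phase $i$. Together with (5), this gives
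$$u_i\le u_{i-1}+\gamma_i(u_{i-1}+\eta-r_i)+b_i.\tag{6}$$
We claim that
$$u_i\le\epsilon+2\sum_{\substack{j\le i\\ j\text{ successful}}}\gamma_j+\sum_{j\le i}b_j\le\epsilon+7\eta.\tag{7}$$
The second inequality holds because the weights of the successful phases sum to at most $2\eta$. We prove the first by induction, starting from $u_0=V(\lambda)\le\epsilon$. If phase $i$ is successful, (6) gives $u_i\le u_{i-1}+2\gamma_i+b_i$. Otherwise $r_i>\epsilon+9\eta$, while $u_{i-1}\le\epsilon+7\eta$ by the induction hypothesis, so
$$u_i\le u_{i-1}-\gamma_i\eta+b_i.\tag{8}$$
In both cases (7) follows.

If only finitely many phases were successful, $\gamma_i$ would eventually be a positive constant. Then (8) would force $u_i\to-\infty$, contrary to $V\ge0$. This proves item 1.

For item 2, we have $V_n(\lambda)\to0$, so (3) gives $V_n(h)\to0$ for every $h$. The preceding construction therefore works with $V\equiv0$ and with $\epsilon$ replaced by $0$. It then uses no oracle.

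For item 3 we use the compactness argument by which Franklin, Stephan and Yu majorize a supermartingale from a PA degree (see [11, Proposition 1.3]). Impose on $V:H\to[0,1]$ the supermartingale inequalities, the inequality $V(\lambda)\le\epsilon$, and the inequalities $V(h)\ge T(h)$. Since $T$ is irrevocable, $V_n(h)\ge T(h)$ whenever $h\in H_t$ and $n\ge t$. So any subsequential limit of $(V_n)$ is a solution.

These conditions form a computable list of nonstrict rational linear inequalities, each in finitely many values of $V$. Consider the binary strings $\sigma$ such that each of the first $|\sigma|$ inequalities is satisfied by some code extending $\sigma$. They form an infinite computable tree, and by continuity its paths code solutions. By (F1), $X$ computes a solution $V$. Let $F$ defend $V$ in every period. By (4),
$$R_n(F,s)\le\mathbb E\,V(h_n)\le\epsilon+2\eta\le\epsilon+\delta.\qquad\square$$

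Say that a test *defeats* the oracle $X$ if for every $X$-forecaster $F$ there is an $s\in S^\infty$ with $R_n(F,s)\to1$.

**Corollary 7.** *Fix $0<\epsilon<1$ and consider tests with error at most $\epsilon$ at every duration.*

1. *Some polynomial-time test defeats $X$ if and only if $X\not\gg\emptyset'$.*
2. *Some irrevocable polynomial-time test defeats $X$ if and only if $X\not\gg\emptyset$.*
3. *No polynomial-time test whose error tends to zero defeats any oracle.*

*All three statements remain true with "computable" in place of "polynomial-time".*

*Proof.* Almost sure rejection at all large durations implies $R_n(F,s)\to1$. So Theorem 4 supplies the test for item 1, and Lemma 3 with $Y=\emptyset$ supplies the test for item 2. The impossibility statements follow from Theorem 6 with $\delta<1-\epsilon$. $\square$

By (F1)–(F3), the oracles that escape in item 1 are all strictly stronger than the halting problem, but need not compute $\emptyset''$. Item 3 shows that the vanishing error of Theorem 1 cannot be kept once machines may toss fresh coins.

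## 4 The price of not knowing the duration

We now drop all computational limits on the forecaster and let the outcome sequence depend on the duration. The acceptance probability that $F$ guarantees at duration $n$ is
$$a_n(F)\equiv\min_{s\in S^n}\bigl(1-R_n(F,s)\bigr).$$

**Theorem 8.** ([3, Theorem 6]) *For $0<\epsilon<1$, there is a polynomial-time test with error at most $\epsilon$ at every duration such that $\liminf_na_n(F)\le1/2$ for every forecaster $F$.*

We show that a forecaster in effect has one unit of resource to divide among the durations. A *budget* is a sequence $p=(p_1,p_2,\dots)$ of nonnegative numbers with $\sum_np_n\le1$. We write $x_+\equiv\max(x,0)$, and read a positive number divided by zero as $+\infty$.

**Theorem 9.** *Let $\epsilon_1,\epsilon_2,\dots\in(0,1)$ be rationals, with $\epsilon_n$ computable in time polynomial in $n$. There is a polynomial-time test $T$ with the following properties.*

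1. *The error of $T$ at duration $n$ is at most $\epsilon_n$.*
2. *For every forecaster $F$ there is a random budget $p$ such that, for all $n$,*
$$a_n(F)\le\mathbb E\Bigl(1-\frac{\epsilon_n}{p_n}\Bigr)_++2n^22^{-n}.$$

*Proof.* Let $l\equiv\lfloor\log_2n\rfloor$. Let $y^n$ be the word $1^l2$ followed by the $l$ low-order binary digits of $n$, written with the symbols $1$ and $2$. No $y^n$ is a prefix of another. Put $L\equiv n-|y^n|$, so that $2^{-L}\le2n^22^{-n}$. If $L<0$, the test accepts every input of duration $n$, and both items are trivial at that duration.

Otherwise, let $(s,f)$ be an input of duration $n$. The test accepts if $s$ does not begin with $y^n$. If it does, the test computes
$$\rho\equiv\prod_{i\le|y^n|}f_i(s_i).$$
It then extracts one bit from each of the last $L$ periods. The bit is $0$ if the outcome is the less probable of $1$ and $2$ under that period's forecast, with ties resolved in favor of outcome $1$. Otherwise the bit is $1$. Let $B\in\{0,\dots,2^L-1\}$ have these bits as its binary digits. The test rejects if and only if
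$$\rho\,(B+1)\,2^{-L}\le\epsilon_n.$$
This takes polynomial time.

For item 1, let the forecasts be correct for $\mathcal P$. Then $\rho=\mathcal P(y^n)$, and we may assume $\rho>0$. Given the past, each extracted bit is $0$ with probability at most $1/2$. The bits can therefore be coupled, one at a time, with independent fair bits that are no larger. It follows that
$$\Pr\bigl[(B+1)2^{-L}\le q\ \big|\ s\text{ begins with }y^n\bigr]\le q\quad\text{for all }q\ge0.$$
Taking $q=\epsilon_n/\rho$ bounds the probability of rejection by $\epsilon_n$.

For item 2, note that each realization of $F$ defines a process. Let $p_n$ be the probability that this process gives to $y^n$. Since no $y^n$ is a prefix of another, $p$ is a budget.

Fix $n$. Let $s$ be $y^n$ followed by $L$ uniform symbols from $\{1,2\}$, independent of each other and of $F$. For each realization of $F$ we have $\rho=p_n$, and $B$ is uniformly distributed. The probability of acceptance, given the realization, is thus at most $(1-\epsilon_n/p_n)_++2^{-L}$. Averaging over $F$ proves item 2, since the minimum over $s$ is at most the average. $\square$

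Lemma 5 yields a matching bound for every test.

**Theorem 10.** *Let $T$ be any test whose error at duration $n$ is at most $\epsilon_n>0$. For every random budget $p$ and every $\delta>0$, there is a forecaster $F$ such that, for all $n$,*
$$a_n(F)\ge\mathbb E\Bigl(1-\frac{(1+\delta)\epsilon_n}{p_n}\Bigr)_+.$$

*Proof.* Take a rational $0<\eta\le\min(1,\delta)/4$. The forecaster draws $p$ and then, in every period, defends
$$W\equiv\sum_n\frac{p_n}{\epsilon_n}V_n.$$
We have $W(\lambda)\le1$. By (3) applied to each $V_n$, the sum is finite at every history, so $W$ is a supermartingale. To make $F$ measurable in $p$, let it always use the first suitable $\pi$ in a fixed enumeration.

Fix $p$ and an outcome sequence. By (4), period $t$ multiplies $1+\mathbb E\,W$ by at most $1+\eta_t$. Hence
$$\mathbb E\,W(h_n)\le2e^\eta-1\le1+4\eta\le1+\delta.$$
Since $W(h_n)\ge(p_n/\epsilon_n)T(h_n)$, the probability of rejection at duration $n$, given $p$, is at most $(1+\delta)\epsilon_n/p_n$. Now average over $p$. $\square$

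We draw three consequences. For $N\ge1$ put
$$v(N,\epsilon)\equiv\max_{j\in\{0,\dots,N\}}\frac jN(1-j\epsilon).$$

**Corollary 11.** *In items 1 and 2, let $\epsilon\in(0,1)$ be rational, let $T$ be the test of Theorem 9 with $\epsilon_n\equiv\epsilon$, and let $\tilde T$ be any test with error at most $\epsilon$ at every duration.*

1. *Under $T$, every forecaster satisfies $\sum_na_n(F)\le1/(4\epsilon)+12$. In particular $a_n(F)\to0$. Under $\tilde T$, some forecaster satisfies $\sum_na_n(F)\ge1/(4\epsilon)-1$.*
2. *Let $D$ be a set of $N$ durations and $\delta>0$. Under $T$, every forecaster satisfies*
$$\min_{n\in D}a_n(F)\le v(N,\epsilon)+\max_{n\in D}2n^22^{-n}.$$
*Under $\tilde T$, some forecaster satisfies $\min_{n\in D}a_n(F)\ge v(N,\epsilon)-\delta$.*
3. *Let $(\epsilon_n)$ be as in Theorem 9. If $\sum_n\epsilon_n=\infty$, the test of that theorem forces $\liminf_na_n(F)=0$ for every $F$. If $\sum_n\epsilon_n<\infty$, every test with these error bounds admits a forecaster with $a_n(F)\to1$.*

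*Proof.* From $(p_n-2\epsilon_n)^2\ge0$ we get $(1-\epsilon_n/p_n)_+\le p_n/(4\epsilon_n)$. Since $\sum_n2n^22^{-n}=12$, Theorem 9 gives
$$\sum_n\epsilon_na_n(F)\le\frac14+12\sup_n\epsilon_n.$$
This proves the first assertions of items 1 and 3.

For the rest of item 1, we may assume $\epsilon\le1/2$. Spread the budget evenly over $j\equiv\lfloor1/(2\epsilon)\rfloor$ durations. We have $j(1-j\epsilon)\ge1/(4\epsilon)-\epsilon$, so Theorem 10 with a small $\delta$ gives the bound.

For the rest of item 3, take $p_n$ proportional to $\epsilon_n/\sqrt{\sum_{m\ge n}\epsilon_m}$. These numbers are summable, and $\epsilon_n/p_n\to0$. Theorem 10 then gives $a_n(F)\to1$.

For item 2, fix a budget and let $j$ be the number of $n\in D$ with $p_n>\epsilon$. By the Cauchy–Schwarz inequality, the reciprocals of these $p_n$ sum to at least $j^2$. Hence
$$\sum_{n\in D}(1-\epsilon/p_n)_+\le j-\epsilon j^2\le N\,v(N,\epsilon).$$
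Averaging the bound of Theorem 9 over $D$ gives the upper bound. For the lower bound, let $j$ attain $v(N,\epsilon)$. We may assume $j\ge1$, and then $j\epsilon\le1$. Choose a uniformly random $j$-element subset of $D$, give each of its members the budget $1/j$, and apply Theorem 10. $\square$

Item 1 is consistent with Theorem 6, because here the sequences on which $F$ fails at different durations need not be prefixes of one infinite sequence.

## 5 Conclusion

A polynomial-time test with a small fixed error at each duration can reject randomized forecasters of unbounded running time, even when they can solve the halting problem. The oracles that escape all such tests are exactly those of PA degree relative to the halting problem. Giving the test more time does not change this class, but requiring irrevocable verdicts or vanishing error does. For unrestricted forecasters, the cost of not knowing the duration is described by the division of a unit budget among the durations.

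The sequences in Theorem 4 are uncomputable. They have to be, because a forecaster who can compute the outcomes can announce the truth. The corresponding thresholds when both nature and the forecaster have bounded resources, as in [4, 9], are not addressed here.
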